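# Decay of Sampling Noise and a Central Limit Theorem for Entropic Self-Transport Flows on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ particles on $\mathbb T^d$ that move in continuous time under a smooth gradient drift and the entropic self-transport score of their own empirical measure. They start as an iid sample from a smooth positive density, and the bandwidth is $\varepsilon\asymp n^{-\beta}$ with $0<\beta<\min\{1,2/d\}$. With high probability, over every polynomial time horizon, the flow removes the sampling noise from its score. For $d\ge2$ and exact scaling, the uniform distance to a deterministic population score is at most the iid fluctuation scale times $n^{\delta}\varepsilon/(t+\varepsilon)$, for any $\delta>0$. The exponent $2/d$ cannot be increased. If also $\beta(d-2)<1$, which is automatic for $d\le4$, the empirical measure obeys a central limit theorem around a deterministic $O(\varepsilon)$ correction of the Fokker–Planck solution. The limit contains only the dissipating initial fluctuation. After logarithmic time, smooth averages approximate their Gibbs expectations within $O(n^{-\beta})$. This beats the Monte Carlo rate when $d\le3$ and $\beta>1/2$. Inexact scalings are allowed under explicit residual tolerances. For $\beta<1/(d+2)$, residual $o(n^{-1/2})$ preserves the limit law, while residual of order $n^{-1/2}$ can shift it.

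**Keywords:** entropic self-transport; deterministic particle methods; score estimation; fluctuations; residual error bounds.

## 1 Introduction

A score can replace the Brownian motion in Langevin dynamics. If particles with density $f_t$ move with velocity $-\nabla V-\nabla\log f_t$, then $f_t$ solves the Fokker–Planck equation. Estimating the score from the particles themselves gives a deterministic sampler. A main reason to consider such a sampler is the hope that it is more accurate than $n$ independent Langevin particles.

Static theory gives little support to that hope. For an iid sample, the self-transport score fluctuates on the scale $A_n^{-1}$, where $A_n=\sqrt n\,\varepsilon^{d/4+1/2}$. This scale is much larger than $n^{-1/2}$, and it diverges when $\beta>2/(d+2)$. The smoothing bias is of order $\varepsilon$, so bringing it below $n^{-1/2}$ requires $\beta>1/2$. For $d\ge2$ no bandwidth meets both requirements.

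We prove that the motion removes this conflict. For $d\ge2$ and every $0<\beta<2/d$, the sampling error in the score decays like $A_n^{-1}\varepsilon/(t+\varepsilon)$, uniformly in space and up to an arbitrarily small power of $n$. The error in smooth averages follows the Fokker–Planck equation up to a small remainder. For $d\le4$ this gives a central limit theorem on the whole bandwidth range of the main theorem, with smaller variance than Langevin dynamics. For $d\le3$ a suitable bandwidth gives sampling error $o(n^{-1/2})$ with no bias correction. The potential $V$ need not be convex.

The proof has three parts. We linearize the scaling equation in the uniform norm. We then follow wave packets along the population flow to capture the very uneven damping of high frequencies. An exact quadratic identity controls the low frequencies and the remainder in the limit theorem.

### 1.1 Relation to existing work

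Our starting point is the work of Schubr [1]. For a fixed iid sample with $n\varepsilon^d/\log n\to\infty$, it shows that a scaling residual $r$ changes the score by at most order $r\varepsilon^{-d/4-1/2}$, and that this order is attained. We use the residual and the periodic model of [1], as well as its observation that the inverse filter has an integrable kernel. Related resolvent estimates appear in Wormell and Reich [2]. Mordant [3] proves limit laws for the score of an iid sample. These results do not apply to moving particles, which become dependent at once.

Sander, Ablin, Blondel and Peyré [4] connected doubly stochastic attention with the heat equation. Agarwal, Harchaoui, Mulcahy and Pal [5] give sufficient conditions for convergence of the corresponding population scheme. Deterministic kernel methods for diffusion go back to Degond and Mustieles [6] and Oelschläger [7]; see [8, 9] for blob methods. Gallouët, Mérigot and Natale [10] obtain mean-square trajectory rates for a scheme based on semi-discrete transport. Agazzi, Bruno, Pasqualotto and Rigollet [11] prove uniform-in-time convergence for another regularization, with polynomial particle bounds in dimension one. Our subject is the next order, namely the fluctuations around such a limit.

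For a fixed smooth kernel, fluctuations of a deterministic system follow the linearized equation, as in Braun and Hepp [12]. Oelschläger [13] treats shrinking kernels with Brownian forcing. Fast integration by stationary points of a fixed-kernel energy is studied in [14]. We know of no earlier fluctuation theorem for a deterministic score flow with vanishing bandwidth.

Two of our tools are adapted from other settings. The wave packets are those of short-wave stability theory in fluids [15]. Symmetrizing a pair interaction to produce a commutator is standard in mean-field theory [16].

## 2 Deterministic estimates near a smooth density

Fix $d$ and $\beta>0$. Let $\varepsilon\asymp n^{-\beta}$, $h=\sqrt\varepsilon$ and $L=\log n$. All assertions are for large $n$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. We write $X\lesssim Y$ for $X\le CY$, and
$$X\lessapprox Y\quad\text{for}\quad X\le CL^CY+\text{negligible}.$$

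On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $H=e^{\varepsilon\Delta/2}$ be convolution with the periodic Gaussian. For sites $x_1,\dots,x_n$ with empirical measure $\mu$, and for a positive vector $b$, put
$$v_b=H(b\mu),\qquad s_b=2\nabla\log v_b,\qquad m_i=b_iv_b(x_i).$$
Rescaling $b$ does not change the score $s_b$, so we always arrange $n^{-1}\sum_i\sqrt{m_i}=1$. The residual of [1] is then
$$r(b)=\Big(n^{-1}\sum_i(\sqrt{m_i}-1)^2\Big)^{1/2}.$$
The *exact scaling* has $m\equiv1$. It exists and is unique, also when the weights $1/n$ are replaced by any positive weights [1, Section 2]. It minimizes a smooth function with positive definite Hessian, so it depends smoothly on the sites and weights.

### 2.1 Norms and Gaussian multipliers

Fix an integer $J>d$, to be chosen in Section 3. For functions $\varphi$ and signed measures $\eta$, define
$$|\varphi|_p=\sum_{l\le J}h^l\|\nabla^l\varphi\|_{L^p},\qquad [\eta]_0=\sup_{|\varphi|_1\le1}|\langle\varphi,\eta\rangle|,\qquad [\eta]_1=\sup_{|\varphi|_1+|\nabla\varphi|_1\le1}|\langle\varphi,\eta\rangle|.$$
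The norm $[\eta]_0$ measures a density error at scale $h$. The norm $[\eta]_1$ measures the displacement needed to remove that error. We have $[\eta]_1\le[\eta]_0$ and $[\chi\eta]_0\lesssim|\chi|_\infty[\eta]_0$. If $\eta$ is a function, then $[\eta]_0\le\|\eta\|_\infty$.

Write $q(D)$ for the Fourier multiplier with symbol $q(\xi)$, $\xi\in2\pi\mathbb Z^d$. Set
$$A=H(I+H)^{-1}=F(hD),\qquad F(\zeta)=(1+e^{|\zeta|^2/2})^{-1}.$$
Since $F$ is a Schwartz function, $A$ and $(I+H)^{-1}=I-A$ are uniformly bounded on every $C^l$. Testing against the kernel of $A$ and its derivatives gives
$$|A\eta|_\infty+h|\nabla A\eta|_\infty\lesssim[\eta]_0,\qquad \varepsilon\|A\eta\|_{C^1}\lesssim[\eta]_1. \tag{1}$$

Let $\vartheta$ be a smooth radial cutoff, equal to one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Put $S_\Lambda=\vartheta(D/\Lambda)$ and $\Pi_\Lambda=S_\Lambda-S_{\Lambda/2}$. The Bernstein inequalities for frequency-localized functions [17, Chapter 2] give, for $\Lambda\ge1$,
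$$[\Pi_\Lambda\eta]_1\lesssim\Lambda^{-1}(1+h\Lambda)^{-J}\|\Pi_\Lambda\eta\|_\infty,\qquad \|\Pi_\Lambda\eta\|_\infty\lesssim\Lambda^d\|\eta\|_{TV}. \tag{2}$$

For $1\le K\le h^{-1/2}$, write $\chi\in\mathcal T_K$ if $\|\chi\|_{C^l}\le C_lK^l$ for every $l$. Estimates involving $\chi$ depend on it only through the constants $C_l$.

Call a function *band-limited* if it agrees with a trigonometric polynomial of frequency $O(L/h)$, up to an error that is negligible in every $C^l$. If $\|\eta\|_{TV}\lesssim1$, then $H\eta$ and $A\eta$ are band-limited. So are their derivatives and their products with members of $\mathcal T_K$. A band-limited function $z$ satisfies
$$|z|_\infty\lessapprox\|z\|_\infty,\qquad \|\nabla z\|_\infty\lessapprox h^{-1}\|z\|_\infty. \tag{3}$$

**Lemma 2.1.** *Let $\|\eta\|_{TV}\lesssim1$, $\chi\in\mathcal T_K$, $T\in\{H,A\}$ and $l\in\{0,1\}$. Then*
$$[\eta]_0\lesssim Kh^{-1}[\eta]_1+h^{-d}K^{d-J}, \tag{4}$$
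$$\|A\eta\|_\infty^2\lesssim[\eta]_1\|A\eta\|_{C^1}, \tag{5}$$
$$\|T(\chi\eta)-\chi T\eta\|_{C^{l+1}}\lessapprox K^{d+2}\|T\eta\|_{C^l}. \tag{6}$$

*Proof.* Let $|\varphi|_1\le1$ and $\varphi'=S_{K/h}\varphi$. Then $|\varphi'|_1+|\nabla\varphi'|_1\lesssim K/h$. Summing $\|\Pi_\Lambda\varphi\|_\infty\lesssim\Lambda^d(h\Lambda)^{-J}$ over the remaining dyadic shells gives $\|\varphi-\varphi'\|_\infty\lesssim h^{-d}K^{d-J}$. This proves (4).

Splitting with $S_\Lambda$ gives $\|A\eta\|_\infty\lesssim\Lambda[\eta]_1+\Lambda^{-1}\|\nabla A\eta\|_\infty$ for $\Lambda\ge1$. If $\|A\eta\|_{C^1}>[\eta]_1$, take $\Lambda^2$ equal to their ratio. Otherwise (5) is immediate.

For (6), expand $\chi$ in Fourier series. Its coefficients satisfy $|\widehat\chi(\xi_0)|\le C_j\min\{1,(K/|\xi_0|)^j\}$ for every $j$, so the modes with $|\xi_0|>1/(hL)$ contribute negligibly. Write $T=\Phi(hD)$. For each remaining mode, up to a negligible error,
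$$T(e^{i\xi_0\cdot x}\eta)-e^{i\xi_0\cdot x}T\eta=e^{i\xi_0\cdot x}p(hD)T\eta,\qquad p(\zeta)=\vartheta(\zeta/L)\Big(\frac{\Phi(\zeta+h\xi_0)}{\Phi(\zeta)}-1\Big).$$
We have $|\nabla\log\Phi(\zeta)|\le|\zeta|$, and the higher derivatives of $\log\Phi$ grow at most polynomially. Thus $p$ and each of its derivatives are $\lessapprox h|\xi_0|$. Since $p$ is supported in $|\zeta|\le2L$, the $L^1$ norm of its kernel has the same bound. Summing the modes bounds the $C^l$ norm of the commutator by $\lessapprox hK^{d+2}\|T\eta\|_{C^l}$. The commutator is band-limited, so (3) supplies one more derivative. □

### 2.2 The scaling equation in the uniform norm

Let $g>0$ satisfy $g,1/g\in\mathcal T_1$, and put
$$\bar v=Hg,\qquad \bar s=2\nabla\log\bar v,\qquad \rho=\bar v-g.$$
Then $\bar s$ is the exact self-transport score of the density $g\bar v$, and $\rho=O(\varepsilon)$ in every $C^l$. For a positive candidate $b$, define
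$$\eta'=m\mu-g\bar v,\qquad z=v_b-\bar v,\qquad w=\bar s-s_b,\qquad \iota=[\eta']_0+\varepsilon.$$

**Lemma 2.2.** *Suppose $\iota\le n^{-c}$ for a fixed $c>0$. Then $|z|_\infty\lesssim\iota$, and*
$$\|z\|_{C^l}\lessapprox\|A\eta'\|_{C^l}\quad(l=0,1),\qquad |w|_\infty\lessapprox\|A\eta'\|_{C^1}, \tag{7}$$
$$\|g\bar v\,w+2\nabla A\eta'\|_\infty\lessapprox\|A\eta'\|_\infty+\iota\|A\eta'\|_{C^1}. \tag{8}$$

*Proof.* Testing $\eta'$ against the constant one shows that $m\mu$ has bounded mass, so $\|\eta'\|_{TV}\lesssim1$. For a positive unknown $v=\bar v+z$, the equation $v=H(m\mu/v)$ is equivalent to
$$z=A\Big(\frac{\eta'+z(z+\rho)}{\bar v+z}\Big). \tag{9}$$
By (1), the right side maps a ball $|z|_\infty\le C\iota$ into itself, with Lipschitz constant $O(\iota)$. It therefore has a fixed point, and the corresponding $v$ is positive. Both $1/v(x_i)$ and $b_i/m_i$ are exact scalings for the weights $m_i/n$. Uniqueness gives $v=v_b$. In particular, $z$ is band-limited and $|1/v|_\infty\lesssim1$.

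Put $y=1/v-1/\bar v=-z/(v\bar v)$. Equation (9) reads $z=(A\eta')/\bar v+z_1+z_2$, where
$$z_1=A(\eta'/\bar v)-(A\eta')/\bar v,\qquad z_2=A(y\eta')+A\big(z(z+\rho)/v\big).$$
By (6), $\|z_1\|_{C^1}\lessapprox\|A\eta'\|_\infty$. By (3), $|y|_\infty\lessapprox\|z\|_\infty$ and $|\nabla y|_\infty\lessapprox\|z\|_{C^1}$. Hence (1) gives $\|z_2\|_\infty\lessapprox\iota\|z\|_\infty$.

If $k_A$ is the kernel of $A$, then
$$\nabla A(y\eta')(x)=y(x)\nabla A\eta'(x)+\big\langle\nabla k_A(x-\cdot)\,(y-y(x)),\eta'\big\rangle.$$
The last test function has $|\cdot|_1$ norm $O(|\nabla y|_\infty)$, because the difference $y-y(x)$ cancels the factor $1/h$ in $\nabla k_A$. It follows that
$$\|z_2\|_{C^1}\lessapprox\iota\big(\|z\|_{C^1}+\|A\eta'\|_{C^1}\big).$$
Absorbing the terms $\iota\|z\|_{C^l}$ proves the bounds on $z$. Next,
$$w=-\frac{2\nabla z}{v}+\frac{2z\nabla\bar v}{v\bar v},$$
which with (3) completes (7). This formula also gives $g\bar v\,w=-2\bar v\nabla z+O(|z|+\iota|\nabla z|)$ pointwise. Substituting the decomposition of $z$ proves (8). □

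### 2.3 A quadratic weak identity

Against a smooth test function, the nonlinear error is smaller than (8) suggests. The factor $[\eta']_0$ can be replaced by $[\eta']_1$.

**Lemma 2.3.** *There is a linear operator $R$, depending only on $g$ and $\varepsilon$, with $\|R\varphi\|_{C^l}\le C_l\|\nabla\varphi\|_{C^{l+3}}$ for every $l$ and the following property. Under the hypothesis of Lemma 2.2, every $\varphi\in\mathcal T_K$ satisfies*
$$\big|\langle\nabla\varphi\cdot s_b,m\mu\rangle-\langle\nabla\varphi\cdot\bar s,g\bar v\rangle+\langle\Delta\varphi+\varepsilon R\varphi,\eta'\rangle\big|\lessapprox K^{d+5}[\eta']_1\|A\eta'\|_{C^1}. \tag{10}$$

*Proof.* Put $U=\nabla\varphi$ and define $\psi$ by
$$\bar v\psi+H(g\psi)=2U\cdot\nabla\bar v-2H\operatorname{div}(gU). \tag{11}$$
The left side is $(I+H)(g\psi)+\rho\psi$. A Neumann series shows that this operator has a uniformly bounded inverse on each $C^l$. At $\psi=-\Delta\varphi$, both sides equal $-2g\Delta\varphi$ up to $O(\varepsilon\|U\|_{C^{l+3}})$ in $C^l$. Thus $\psi=-\Delta\varphi-\varepsilon R\varphi$ defines $R$ with the stated bound.

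Let $\theta=b\mu-g$, so that $z=H\theta$ and $\eta'=\bar v\theta+gz+z\theta$. Expand $\langle U\cdot s_b,m\mu\rangle=2\langle U\cdot\nabla(\bar v+z),g+\theta\rangle$ and use (11). The result is
$$\langle U\cdot s_b,m\mu\rangle-\langle U\cdot\bar s,g\bar v\rangle=\langle\psi,\eta'\rangle-\langle\psi z,\theta\rangle+2\langle U\cdot\nabla z,\theta\rangle.$$
Symmetry of $H$ gives $\langle U\cdot\nabla z,\theta\rangle=-\langle\operatorname{div}H(U\theta),\theta\rangle$. Apply this to one of the two copies of the last term. The expression inside the absolute value in (10) then equals $-\langle\Xi,\theta\rangle$, where
$$\Xi=-\varepsilon(R\varphi)z+\operatorname{div}\big(H(U\theta)-UH\theta\big).$$
The measure $\theta=(\eta'-gz)/v_b$ has bounded total variation. Hence $\Xi$ is band-limited, and (6) gives $\|\Xi\|_{C^l}\lessapprox K^{d+5}\|z\|_{C^l}$ for $l=0,1$. By (3) and $\|z\|_\infty\le1$,
$$|\Xi/v_b|_\infty+|\nabla(\Xi/v_b)|_\infty\lessapprox K^{d+5}\|z\|_{C^1}.$$
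Therefore $|\langle\Xi,\theta\rangle|\lessapprox K^{d+5}\big([\eta']_1\|z\|_{C^1}+\|z\|_\infty^2\big)$. Now use (7) and (5). □

### 2.4 Why the bandwidth exponent cannot exceed $2/d$

**Proposition 2.4.** *If $\beta>2/d$, then all choices of $n$ sites and positive $b$ satisfy $\|s_b\|_\infty\gtrsim n^{-1/d}/\varepsilon$. This lower bound tends to infinity.*

*Proof.* By volume comparison, some point $x$ is at distance at least $\ell=c_dn^{-1/d}$ from every site. Comparing the Gaussians of variances $2\varepsilon$ and $\varepsilon$ term by term gives $Hv_b(x)\ge2^{-d/2}e^{\ell^2/(4\varepsilon)}v_b(x)$. Let $M=\|\nabla\log v_b\|_\infty$ and let $Z$ be a standard normal vector. Then
$$Hv_b(x)\le v_b(x)\,\mathbb Ee^{Mh|Z|}\le v_b(x)\,e^{M^2\varepsilon}\,\mathbb Ee^{|Z|^2/4}=2^{d/2}e^{M^2\varepsilon}v_b(x).$$
Thus $M^2\varepsilon\ge\ell^2/(4\varepsilon)-d\log2$, and $\ell^2/\varepsilon\to\infty$. □

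## 3 Decay of sampling noise along the empirical flow

Let $V\in C^\infty(\mathbb T^d)$, let $\pi\propto e^{-V}$ be the Gibbs density, and let $f_0$ be a smooth positive probability density. Put
$$\mathcal L=\Delta-\nabla V\cdot\nabla,\qquad P_t=e^{t\mathcal L},\qquad f_t=\pi P_t(f_0/\pi).$$
Then $f_t$ solves the Fokker–Planck equation $\partial_tf=\mathcal L^*f$ and is bounded below uniformly in time. The spectral gap on the torus and parabolic regularity give $c_0>0$ with
$$\|P_t\varphi-\langle\varphi,\pi\rangle\|_{C^l}\le C_le^{-c_0t}\|\varphi\|_{C^l}. \tag{12}$$

Let $X_1,\dots,X_n$ be iid with density $f_0$, and let $r_n\ge0$ be a deterministic tolerance. An *admissible trajectory* consists of absolutely continuous positions and measurable positive candidates $b(t)$ with
$$\dot x_i=-\nabla V(x_i)-s_{b(t)}(x_i),\qquad x_i(0)=X_i,\qquad r(b(t))\le\frac{r_n}{1+t}. \tag{13}$$
Scores and residuals are computed at the current sites, whose empirical measure is $\mu_t$. The candidates may otherwise be arbitrary. For exact scaling we take $r_n=0$; then (13) is a smooth differential equation with a unique global solution.

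Set
$$\sigma=n^{-1/2}\max\{1,\varepsilon^{1/2-d/4}\}+r_n\varepsilon^{-d/4-1/2}.$$
We assume
$$0<\beta<\min\{1,2/d\},\qquad r_n\le n^{-c}\varepsilon^{d/4+1}\ \text{ for some }c>0. \tag{14}$$
Lemma 3.2 constructs deterministic probability densities $f_t^\varepsilon=f_t+O(\varepsilon)$ with $f_0^\varepsilon=f_0$, and population scores $\bar s_t=\nabla\log f_t+O(\varepsilon)$. Both errors are uniform in time. Let $\bar x_i(t)$ follow the deterministic field $u_t=-\nabla V-\bar s_t$ from $X_i$.

**Theorem 3.1.** *Assume (14), and fix $k\ge1$ and $\delta>0$. There are events $E_n$, depending only on the initial sample, with $\mathbb P(E_n)\ge1-n^{-k}$ for large $n$. On $E_n$, every admissible trajectory has the following properties for all $0\le t\le n^k$.*

1. *The score satisfies*
$$\sup_x|s_{b(t)}(x)-\bar s_t(x)|\le\frac{n^\delta\sigma}{t+\varepsilon}. \tag{15}$$

2. *Every particle satisfies $\operatorname{dist}(x_i(t),\bar x_i(t))\le n^\delta\sigma$.*

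3. *For every $\varphi\in C^\infty(\mathbb T^d)$,*
$$\big|\langle\varphi,\mu_t-f_t^\varepsilon\rangle-\langle P_t\varphi,\mu_0-f_0\rangle\big|\le\frac{C_\varphi}{1+t}\Big(n^\delta\sigma^2+r_n+\varepsilon\sqrt{\frac{\log n}{n}}\Big). \tag{16}$$

For exact scaling and $d\ge2$ we have $\sigma=\varepsilon/A_n$, so (15) is the decay law stated in the introduction. At every fixed positive time, the score converges uniformly in probability to $\nabla\log f_t$, even when $A_n\to0$. Proposition 2.4 rules this out for $\beta>2/d$.

We now fix the parameters of the proof. By (14), there is $0<\kappa<\min\{\beta,1/2\}$ with $\sigma\le n^{-\kappa}h$. We may assume $\delta\le\kappa/4$. Take $K=n^{\delta/(6d+18)}$, which is at most $h^{-1/2}$, and choose $J>d$ so large that
$$h^{-d}K^{d-J}\le n^{-1}. \tag{17}$$
By (2) and (17), the shells with $\Lambda>n/h$ contribute $O(1/n)$ to $[\eta]_1$ whenever $\|\eta\|_{TV}\lesssim1$.

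### 3.1 The population flow

**Lemma 3.2.** *There are smooth functions $f_t^{(j)}$, independent of $\varepsilon$, with $f^{(0)}=f$, and there are positive functions $f_t^\varepsilon$ and $g_t$ with the following properties. All estimates hold in every $C^l$, uniformly in $t\ge0$.*

*The function $f_t^\varepsilon$ is a probability density, $f_0^\varepsilon=f_0$, $g_t=\sqrt{f_t}+O(\varepsilon)$, and*
$$f_t^\varepsilon=\sum_{j<N}\varepsilon^jf_t^{(j)}+O(\varepsilon^N)\quad\text{for every }N. \tag{18}$$
*Put $\bar v_t=Hg_t$, $\bar s_t=2\nabla\log\bar v_t$ and $u_t=-\nabla V-\bar s_t$. Then $f^\varepsilon-g\bar v$ is negligible, and $\partial_tf^\varepsilon+\operatorname{div}(f^\varepsilon u)$ is the divergence of a negligible field. Moreover,*
$$\|u_t\|_{C^l}\le C_l(1+t)^{-2}\qquad(0\le t\le n^k). \tag{19}$$

*Proof.* We first work with formal series in $\varepsilon$. Given $\mathbf f=\sum\varepsilon^jf^{(j)}$, the equation $\mathbf g\,e^{\varepsilon\Delta/2}\mathbf g=\mathbf f$ determines $\mathbf g$ recursively, starting from $g^{(0)}=\sqrt f$. Its $j$th coefficient involves only $f^{(0)},\dots,f^{(j)}$. With $\mathbf v=e^{\varepsilon\Delta/2}\mathbf g$, the flux is
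$$-\mathbf f\nabla(V+2\log\mathbf v)=-\mathbf f\nabla V-\nabla\mathbf f-\mathbf f\nabla\log(\mathbf v/\mathbf g).$$
The last term has no coefficient of order zero. Its $j$th coefficient $Q_j$ is a smooth function of $f^{(0)},\dots,f^{(j-1)}$ and finitely many of their spatial derivatives. For $j\ge1$, define $f^{(j)}$ by
$$\partial_tf^{(j)}=\mathcal L^*f^{(j)}-\operatorname{div}Q_j,\qquad f_0^{(j)}=0.$$
These functions have mean zero. By (12) and induction, each converges exponentially in every $C^l$ as $t\to\infty$.

The limiting series satisfies $\operatorname{div}(\mathbf f_\infty\nabla\mathbf W)=0$, where $\mathbf W=V+2\log\mathbf v_\infty$. If the coefficients of $\mathbf W$ below order $j$ are constant, then $\operatorname{div}(\pi\nabla W^{(j)})=0$, so $W^{(j)}$ is constant too. Hence every coefficient of the velocity decays exponentially.

Finally, truncate the series for $\mathbf f$, $\mathbf g$ and the flux before order $N(\varepsilon)$. Let $N(\varepsilon)\to\infty$ so slowly that the $j$th coefficients have $C^j$ norm at most $\varepsilon^{-1/2}$ for all $j<N(\varepsilon)$ and all $t$. The truncated sums have the formal series as uniform asymptotic expansions. This proves (18) and the two assertions of negligibility. It also gives $\|u_t\|_{C^l}\le C(e^{-ct}+\varepsilon^N)$ for each $N$, with constants depending on $l$ and $N$. Taking $N$ large proves (19). □

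From now on, $\eta_t=\mu_t-f_t^\varepsilon$. Section 2 applies with $g=g_t$, uniformly in $t$.

### 3.2 The initial sample

**Lemma 3.3.** *On an event $E_n$ of probability at least $1-n^{-k}$, we have $[\eta_0]_1\lessapprox\sigma$ and $|\langle\chi,\eta_0\rangle|\lesssim\sqrt{L/n}$ for $\chi\in\mathcal T_1$.*

*Proof.* At a fixed point, $\Pi_\Lambda\eta_0$ is an average of centered iid variables whose size and variance are $O(\Lambda^d)$. As a function of the point, it has Lipschitz constant $O(\Lambda^{d+1})$. Apply Bernstein's concentration inequality on a grid of polynomial size. With the stated probability,
$$\|\Pi_\Lambda\eta_0\|_\infty\lesssim\sqrt{L\Lambda^d/n}+L\Lambda^d/n\qquad\text{for all dyadic }2\le\Lambda\le n/h.$$
Since $\eta_0$ has mean zero, $S_1\eta_0=0$. Summing (2) gives
$$[\eta_0]_1\lessapprox n^{-1/2}\max\{1,h^{1-d/2}\}+h^{1-d}/n\lesssim\sigma,$$
where the last step uses $nh^d\ge1$. The second assertion follows from the same shell bounds, because the dyadic pieces of $\chi$ decay faster than every power of $\Lambda$. □

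### 3.3 Transport and damping at high frequencies

The operator $-2\Delta A$ has symbol $\gamma(\xi)=2|\xi|^2F(h\xi)$. This damping rate is of order $1/\varepsilon$ near $|\xi|=1/h$, but it is negligible beyond $L/h$. Transport moves frequencies between regions of strong and weak damping, so it must be built into the test functions.

**Lemma 3.4.** *Let $t\le n^k$. Suppose that $\|\eta_\tau\|_{TV}\lesssim1$ and*
$$\partial_\tau\eta+\operatorname{div}(u\eta)+\gamma(D)\eta+\operatorname{div}G=0\quad\text{on }[0,t]. \tag{20}$$
*Put $\eta^\sharp=\eta-S_K\eta$ and $W_\tau=K^{-1}(1+\tau)^{-2}[\eta_\tau]_1+[G_\tau]_0$. Then*
$$[\eta_t^\sharp]_1\lessapprox\frac1n+[\eta_0]_1+\int_0^tW_\tau\,d\tau,\qquad \|A\eta_t^\sharp\|_{C^1}\lessapprox\frac{[\eta_0]_1}{t+\varepsilon}+\int_0^t\frac{W_\tau\,d\tau}{t-\tau+\varepsilon}. \tag{21}$$

*Proof.* Lift all measures periodically to $\mathbb R^d$. We may then use Schwartz test functions, since periodization does not increase $|\cdot|_1$.

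Fix $x$ and $\Lambda=2^jK$ with $j\ge1$. Let $p_\Lambda$ be the symbol of $\Pi_\Lambda$. We consider two choices of a symbol $q$ and a time weight $\omega$:
$$q=p_\Lambda,\quad\omega_\tau=1;\qquad\text{or, when }\Lambda\le L/h,\qquad q=\gamma p_\Lambda,\quad\omega_\tau=\frac1{t-\tau+\varepsilon}.$$
Let $y_\tau$ be the trajectory of $u$ with $y_t=x$. Let $\xi_\tau$ solve $\dot\xi_\tau=-\nabla u_\tau(y_\tau)^\top\xi_\tau$ with $\xi_t=\xi$, where $\nabla u$ is the Jacobian matrix. By (19), the linear map $\xi\mapsto\xi_\tau$ and its inverse are uniformly bounded. Define
$$\Gamma_\tau(\xi)=\int_\tau^t\gamma(\xi_{\tau'})\,d\tau',\qquad \phi_\tau(y)=\frac1{(2\pi)^d}\int e^{i\xi_\tau\cdot(y-y_\tau)}e^{-\Gamma_\tau(\xi)}q(\xi)\,d\xi.$$
Let $u^{\rm lin}$ be the first-order Taylor polynomial of $u_\tau$ at $y_\tau$. Differentiating under the integral gives $\partial_\tau\phi+u^{\rm lin}\cdot\nabla\phi-\gamma(D)\phi=0$. Since $q$ is even, (20) yields
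$$q(D)\eta_t(x)=\langle\phi_0,\eta_0\rangle+\int_0^t\Big\{\langle(u-u^{\rm lin})\cdot\nabla\phi_\tau,\eta_\tau\rangle+\langle\nabla\phi_\tau,G_\tau\rangle\Big\}d\tau. \tag{22}$$

We claim that
$$|\nabla_\xi^l(e^{-\Gamma_\tau}q)|\le C_lL^{C_l}\Lambda^{-l}\omega_\tau\quad\text{for every }l. \tag{23}$$
The symbol $\gamma$ satisfies $|\nabla^l\gamma(\xi)|\le C_l|\xi|^{-l}(1+h|\xi|)^{2l}\gamma(\xi)$. If $\Lambda>L/h$, every $\Lambda^l\nabla^l\Gamma_\tau$ is negligible on the support of $q$, and (23) follows. If $\Lambda\le L/h$, then on that support
$$|\nabla^l\Gamma_\tau|\lesssim L^{2l}\Lambda^{-l}\Gamma_\tau,\qquad |\nabla^le^{-\Gamma_\tau}|\lesssim L^{2l}\Lambda^{-l}e^{-\Gamma_\tau/2}.$$
This proves (23) for the first choice of $q$.

For the second choice, (19) gives $|\frac{d}{d\tau'}\log\gamma(\xi_{\tau'})|\lesssim L^2(1+\tau')^{-2}$. Hence $\gamma(\xi_{\tau'})\asymp\gamma(\xi)$ on the final interval of length $(t-\tau)/(2L^2)$, which lies in $[t/2,t]$. Thus $\Gamma_\tau\gtrsim\gamma(\xi)(t-\tau)/L^2$. Together with $\gamma\lesssim1/\varepsilon$, this gives $\gamma e^{-\Gamma_\tau/2}\lesssim L^2\omega_\tau$ and completes (23).

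Integration by parts in $\xi$ now gives, for all $l$ and $N$,
$$|\nabla^l\phi_\tau(y)|\le CL^C\omega_\tau\Lambda^{d+l}(1+\Lambda|y-y_\tau|)^{-N}.$$
Taylor's theorem and (19) give
$$|\nabla^l(u-u^{\rm lin})(y)|\lesssim(1+\tau)^{-2}\Lambda^{l-2}(1+\Lambda|y-y_\tau|)^2.$$
Insert these bounds in (22) and use $\Lambda\ge K$. We obtain
$$\frac{\|q(D)\eta_t\|_\infty}{\Lambda(1+h\Lambda)^J}\lessapprox\omega_0[\eta_0]_1+\int_0^t\omega_\tau W_\tau\,d\tau.$$

For the first bound in (21), use (2) and sum the $O(L)$ shells with $\Lambda\le n/h$. For the second, use $\|A\Pi_\Lambda\eta\|_{C^1}\lesssim\Lambda^{-1}\|\gamma(D)\Pi_\Lambda\eta\|_\infty$ and sum over $\Lambda\le L/h$. On these shells $(1+h\Lambda)^J\lesssim L^J$, and the others contribute negligibly to $A\eta$. □

### 3.4 Nonlinear closure

*Proof of Theorem 3.1, parts (1) and (2).* Work on $E_n$ and define the continuous function
$$\mathcal N(T)=\sup_{t\le T}\big\{[\eta_t]_1+(t+\varepsilon)\|A\eta_t\|_{C^1}\big\}.$$
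By (1) and Lemma 3.3, $\mathcal N(0)\lessapprox\sigma$. Suppose that $\mathcal N(T)\le n^\delta\sigma$ for some $T\le n^k$. We shall prove
$$\mathcal N(T)\lessapprox n^{\delta/3}\sigma. \tag{24}$$
By continuity, (24) then holds at $T=n^k$. Negligible errors are harmless throughout, because $\sigma\ge n^{-1/2}$ and $t\le n^k$.

*The residual.* By (4) and (17), $[\eta_t]_0\lesssim n^{-\kappa/2}$ on $[0,T]$. Partition the torus into cubes $Q$ of side comparable to $h$. Testing with bump functions gives $\mu_t(Q)\lesssim h^d$.

Put $e_t=(m-1)\mu_t$ and $r=r(b(t))$. Since $m-1=2(\sqrt m-1)+(\sqrt m-1)^2$, Cauchy–Schwarz gives $\|e_t\|_{TV}\le3r$ and $|e_t|(Q)\lesssim rh^{d/2}+r^2\lesssim rh^{d/2}$. The embedding $W^{J,1}\subset L^\infty$ on each cube gives $\sum_Qh^d\sup_Q|\varphi|\lesssim|\varphi|_1$. Hence $[e_t]_0\lesssim rh^{-d/2}$. With (1), we obtain
$$\|e_t\|_{TV}\le\frac{3r_n}{1+t},\qquad [e_t]_0\lesssim h\sigma,\qquad \|Ae_t\|_{C^1}\lesssim\frac{\sigma}{1+t}. \tag{25}$$
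The measure $\eta'$ of Section 2 equals $\eta_t+e_t$ up to a negligible function. Lemmas 2.2 and 2.3 therefore apply with $\iota\lesssim n^{-\kappa/2}$. Writing $\mathcal N=\mathcal N(T)$, we have
$$[\eta_t']_1\lesssim\mathcal N+\sigma,\qquad \|A\eta_t'\|_{C^1}+|w_t|_\infty\lessapprox\frac{\mathcal N+\sigma}{t+\varepsilon}. \tag{26}$$

*Low frequencies.* For $\varphi\in\mathcal T_K$, put $\varphi_\tau=P_{t-\tau}\varphi-\langle\varphi,\pi\rangle$. By (12), $e^{c_0(t-\tau)}\varphi_\tau\in\mathcal T_K$. Differentiate $\langle\varphi_\tau,\eta_\tau\rangle$, write $\mu=m\mu-e$ in the score term, and apply Lemma 2.3. This gives
$$\begin{aligned}\langle\varphi,\eta_t\rangle=\langle P_t\varphi,\eta_0\rangle+\int_0^t\Big\{&\varepsilon\langle R_\tau\varphi_\tau,\eta_\tau\rangle\\&+\langle\Delta\varphi_\tau+\varepsilon R_\tau\varphi_\tau+\nabla\varphi_\tau\cdot s_{b(\tau)},e_\tau\rangle+\mathcal Q_\tau\Big\}d\tau,\end{aligned} \tag{27}$$
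where $R_\tau$ is the operator associated with $g_\tau$, and
$$|\mathcal Q_\tau|\lessapprox K^{d+5}e^{-c_0(t-\tau)}\frac{(\mathcal N+\sigma)^2}{\tau+\varepsilon}. \tag{28}$$
The initial term is $\lessapprox Ke^{-c_0t}\sigma$. Since $|\widehat\eta(\xi)|\lesssim\|A\eta\|_\infty$ for $|\xi|\le1/h$, every $\chi\in\mathcal T_K$ satisfies $|\langle\chi,\eta\rangle|\lessapprox K^d\|A\eta\|_\infty$. Thus the first integrand is $\lessapprox K^{d+4}e^{-c_0(t-\tau)}\varepsilon\mathcal N/(\tau+\varepsilon)$. By (25), the second is at most
$$CK^4e^{-c_0(t-\tau)}(1+\|w_\tau\|_\infty)\frac{r_n}{1+\tau}. \tag{29}$$
Each of $\varepsilon\mathcal N$, $(\mathcal N+\sigma)^2$ and $r_n$ is $O(\sigma)$. Also $\int_0^te^{-c_0(t-\tau)}(\tau+\varepsilon)^{-1}d\tau\lesssim L/(1+t)$. Consequently
$$|\langle\varphi,\eta_t\rangle|\lessapprox\frac{K^{d+5}\sigma}{1+t},\qquad \|S_K\eta_t\|_{C^1}\lessapprox\frac{K^{2d+6}\sigma}{1+t}. \tag{30}$$
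The second estimate follows by applying the first to each of the $O(K^d)$ Fourier modes involved.

*High frequencies.* The particles have velocity $u+w$. Hence $\eta$ solves (20) with
$$G=w\eta+(g\bar v\,w+2\nabla A\eta')-2\nabla Ae+\text{negligible}.$$
We have $[w\eta]_0\lesssim|w|_\infty[\eta]_0$ and $\|A\eta\|_\infty\lesssim\|S_K\eta\|_\infty+K^{-1}\|\nabla A\eta\|_\infty$. Also $n^{-\kappa/2}\le K^{-1}$. Combining these facts with (8), (25), (26) and (30) gives
$$W_\tau\lessapprox\frac{K^{2d+6}\sigma+K^{-1}\mathcal N}{\tau+\varepsilon}.$$
For $t\le n^k$,
$$\int_0^t\frac{d\tau}{\tau+\varepsilon}\lesssim L,\qquad \int_0^t\frac{d\tau}{(t-\tau+\varepsilon)(\tau+\varepsilon)}\lesssim\frac{L}{t+\varepsilon}.$$
Adding (21) and (30) therefore yields $\mathcal N\lessapprox K^{2d+6}\sigma+K^{-1}\mathcal N$. The last term can be absorbed, because $K$ is a positive power of $n$. Since $K^{2d+6}=n^{\delta/3}$, this proves (24).

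Part (1) follows from (24) and (26). By (19) and Grönwall's inequality,
$$\operatorname{dist}(x_i(t),\bar x_i(t))\lesssim\int_0^t\|w_\tau\|_\infty\,d\tau\lessapprox n^{\delta/3}\sigma.$$
This proves part (2). □

*Proof of Theorem 3.1, part (3).* For $\varphi\in\mathcal T_1$, the estimates (27)–(29) and the first bound in (30) hold with $1$ in place of $K$. By (24) and (26), the last two integrands in (27) contribute $O\big((r_n+n^\delta\sigma^2)/(1+t)\big)$.

Suppose that $|\langle\chi,\eta_t\rangle|\lesssim B/(1+t)$ for all $\chi\in\mathcal T_1$ and $t\le n^k$. Since $e^{c_0(t-\tau)}R_\tau\varphi_\tau\in\mathcal T_1$, the first integrand then contributes $O(\varepsilon B/(1+t))$. By (27) and Lemma 3.3, the supposition also holds with $B$ replaced by
$$B_*+\varepsilon B,\qquad B_*=\sqrt{L/n}+r_n+n^\delta\sigma^2.$$
It holds with $B=1$ by (30). After a fixed number of iterations it holds with $B=B_*$, because some fixed power of $\varepsilon$ is below $n^{-1/2}$. The first integrand therefore contributes $O(\varepsilon B_*/(1+t))$, which proves (16). □

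## 4 Limit laws and comparison with Monte Carlo

We keep the assumptions of Section 3. In statements about laws, the trajectories are assumed measurable in the sample.

**Corollary 4.1 (Central limit theorem).** *Suppose also that $r_n=o(n^{-1/2})$ and $\sigma\le n^{-1/4-c}$ for some $c>0$. For exact scaling, these conditions reduce to $\beta(d-2)<1$, which follows from (14) when $d\le4$. Then, for fixed $t\ge0$ and smooth $\varphi$,*
$$\sqrt n\,\langle\varphi,\mu_t-f_t^\varepsilon\rangle\Rightarrow N\big(0,\operatorname{Var}_{f_0}(P_t\varphi)\big). \tag{31}$$
*The convergence is joint over finitely many pairs $(t,\varphi)$, with covariances $\operatorname{Cov}_{f_0}(P_t\varphi,P_{t'}\varphi')$. If $\beta>1/2$, which (14) permits exactly when $d\le3$, then $f_t^\varepsilon$ may be replaced by $f_t$.*

*Proof.* For $\delta<2c$, the right side of (16) is $o(n^{-1/2})$. Apply the classical central limit theorem to the iid variables $P_t\varphi(X_i)$. The last assertion follows from $f_t^\varepsilon-f_t=O(\varepsilon)$. □

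For $n$ independent Langevin particles started from the same sample, Itô's formula gives the limiting variance
$$\operatorname{Var}_{f_0}(P_t\varphi)+2\int_0^t\big\langle|\nabla P_{t-\tau}\varphi|^2,f_\tau\big\rangle\,d\tau.$$
The second term is positive for $t>0$ and nonconstant $\varphi$, and it tends to $\operatorname{Var}_\pi(\varphi)$. It is absent from (31). The remaining term decays exponentially in $t$.

**Corollary 4.2 (Sampling accuracy).** *In every dimension, on $E_n$, each smooth $\varphi$ satisfies*
$$|\langle\varphi,\mu_t-\pi\rangle|\le C_\varphi\big(n^{-\beta}+e^{-c_0t}\big),\qquad 0\le t\le n^k. \tag{32}$$
*Higher orders are obtained by extrapolation. Fix an integer $N\ge k/\beta$, and let $\mu^{(j)}$ be the exact flow with bandwidth $j\varepsilon$. At $t=n^k$, with probability at least $1-Nn^{-k}$,*
$$\Big|\sum_{j=1}^N(-1)^{j-1}\binom Nj\langle\varphi,\mu_t^{(j)}\rangle-\langle\varphi,\pi\rangle\Big|\le C_\varphi n^{-k}. \tag{33}$$

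*Proof.* For $\delta\le\kappa/4$, both $n^\delta\sigma^2$ and $r_n$ are at most $\varepsilon$. Thus (12), (16) and (18) give (32).

At $t=n^k$, (12) and (16) give $\langle\varphi,\mu_t^{(j)}-f_t^{j\varepsilon}\rangle=O(n^{-k})$. The weights in (33) sum to one and annihilate $j^l$ for $1\le l<N$. By (18), the combination equals $\langle\varphi,f_t\rangle+O(\varepsilon^N+n^{-k})$. Now apply (12). □

At time $c_0^{-1}\log n$, (32) gives every rate $n^{-\beta}$ with $\beta<1$ in dimensions one and two. In dimension three it gives every rate with $\beta<2/3$. The flow uses the target only through $\nabla V$ at the particles.

**Corollary 4.3 (Sharp residual order).** *Let $0<\beta<1/(d+2)$. Fix $T>0$ and a nonconstant smooth $\varphi$. If the residual is uniformly $o(n^{-1/2})$ on $[0,T]$, then (31) holds at time $T$. There are positive candidates with residual $O(n^{-1/2})$ for which the limit has the same variance and a nonzero mean.*

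*Proof.* Continue each trajectory with exact scaling after time $T$. It is then admissible with $r_n=o(n^{-1/2})$ or $r_n=O(n^{-1/2})$, respectively. In both cases $\beta<1/(d+2)$ implies (14) and $\sigma\le n^{-1/4-c}$. Corollary 4.1 gives the first assertion.

For the second, put $\chi_\tau=P_{T-\tau}\varphi$ and $\widetilde m_i=1-n^{-1/2}\chi_\tau(x_i)$. Let $a$ be the exact scaling for the weights $\widetilde m_i/n$. The vector $(\widetilde m_ia_i)_i$ has masses $\widetilde m_i$, and we let $b(\tau)$ be its normalization. This candidate is smooth in time and in the sites, so it defines a flow. Its residual is $O(n^{-1/2})$, and
$$\sqrt n\,e_\tau=-\big(\chi_\tau-\langle\chi_\tau,\mu_\tau\rangle\big)\mu_\tau+O(n^{-1/2})\quad\text{in total variation}.$$

Multiply (27) by $\sqrt n$. By the proof of part (3), the first and third integrands contribute $o(1)$ on $E_n$. Part (1) gives $\int_0^T\|s_{b(\tau)}-\nabla\log f_\tau\|_\infty\,d\tau\to0$, and part (3) gives $\mu_\tau\to f_\tau$ weakly. The residual term therefore converges in probability to
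$$-\int_0^T\!\!\int\operatorname{div}(f_\tau\nabla\chi_\tau)\big(\chi_\tau-\langle\chi_\tau,f_\tau\rangle\big)\,dx\,d\tau=\int_0^T\langle|\nabla\chi_\tau|^2,f_\tau\rangle\,d\tau>0.$$
The initial term has the limit in (31), so Slutsky's theorem completes the proof. □

**Remark 4.4.** In [1], the residual order $n^{-1/2}$ protects a score limit on the scale $A_n^{-1}$. Here the same order protects a limit on the finer scale $n^{-1/2}$. The pointwise amplification $\varepsilon^{-d/4-1/2}$ enters (16) only through the quadratic term.

## 5 Scope and conclusions

A particle system driven by its own self-transport score damps the sampling error in that score. For $d\ge2$ this holds for every bandwidth exponent $0<\beta<2/d$, and the score is unbounded for every larger exponent $\beta>2/d$. Under the conditions of Corollary 4.1, the limiting fluctuation is the initial one, dissipated by the Fokker–Planck semigroup.

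The results concern the torus, smooth data, continuous time and polynomial horizons. Their constants depend on the dimension, the initial density and the potential, including its spectral gap. The comparison with Monte Carlo is in the number of particles; we make no claim about computational cost. We do not treat the endpoint $\beta=2/d$, or the range $1\le\beta<2$ in dimension one. For $d\ge5$, we have not determined whether the central limit theorem needs the restriction $\beta<1/(d-2)$.

## References

[1] S. Schubr. Residual certificates and empirical sharpness for entropic self-transport scores. Preprint, 18 October 2026.

[2] C. L. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalisation. arXiv:2006.02037.

[3] G. Mordant. The statistics of entropic optimal transport with decreasing regularisation. arXiv:2412.12007.

[4] M. E. Sander, P. Ablin, M. Blondel, and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. In *Proceedings of AISTATS*, 2022.

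[5] M. Agarwal, Z. Harchaoui, G. Mulcahy, and S. Pal. Iterated Schrödinger bridge approximation to Wasserstein gradient flows. arXiv:2406.10823.

[6] P. Degond and F.-J. Mustieles. A deterministic approximation of diffusion equations using particles. *SIAM Journal on Scientific and Statistical Computing* **11**, 293–310, 1990.

[7] K. Oelschläger. Large systems of interacting particles and the porous medium equation. *Journal of Differential Equations* **88**, 294–346, 1990.

[8] J. A. Carrillo, K. Craig, and F. S. Patacchini. A blob method for diffusion. arXiv:1709.09195.

[9] J. A. Carrillo, A. Esposito, J. Skrzeczkowski, and J. S.-H. Wu. Nonlocal particle approximation for linear and fast diffusion equations. arXiv:2408.02345.

[10] T. O. Gallouët, Q. Mérigot, and A. Natale. Convergence of a Lagrangian discretization for barotropic fluids and porous media flow. arXiv:2105.12605.

[11] A. Agazzi, G. Bruno, F. Pasqualotto, and P. Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837.

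[12] W. Braun and K. Hepp. The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles. *Communications in Mathematical Physics* **56**, 101–113, 1977.

[13] K. Oelschläger. A fluctuation theorem for moderately interacting diffusion processes. *Probability Theory and Related Fields* **74**, 591–616, 1987.

[14] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates. Stationary MMD points for cubature. Preprint, 2025.

[15] A. Lifschitz and E. Hameiri. Local stability conditions in fluid dynamics. *Physics of Fluids A* **3**, 2644–2651, 1991.

[16] S. Serfaty. Mean field limit for Coulomb-type flows. *Duke Mathematical Journal* **169**, 2887–2935, 2020.

[17] H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
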